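\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,xcolor}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\takeaway}[1]{\par\medskip\noindent\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep}{\small\textbf{Takeaway Message.} #1}}\par\medskip}

\title{Rethinking the Risk Bound for Bradley-Terry Reward Models:\\ A Short Proof from One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
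\maketitle

\begin{abstract}
Neural reward models are usually fitted to pairwise preferences with the Bradley-Terry (BT) likelihood. Sun, Shen and Ton (2024) supported this practice with a convergence rate for sparse ReLU networks in truncated Kullback-Leibler (KL) risk. Their proof imports an oracle inequality, a small-value estimate, an entropy bound and an approximation theorem. We give a short proof of the same theorem that imports none of them. A single inequality in one real variable, followed by Jensen's inequality, yields the oracle inequality. Measuring the approximation error on the reward scale removes the small-value analysis. The two remaining facts about networks are proved by rounding the weights and by a construction with a bounded number of multiplications. The proof covers approximate minimizers, the full range of architectures, and the linear dependence on the truncation level.
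\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback \citep{christiano2017}, a reward function is learned from comparisons between pairs of responses, most often through the BT model \citep{bradley1952}. \citet{sun2024} analyzed this procedure for a multilayer perceptron (MLP) acting on fixed embeddings. Their main theorem bounds the truncated KL risk of the fitted preference probabilities.

Most of the work behind that theorem lies in four results of \citet{bos2022} and \citet{schmidthieber2020}, which were designed for multiclass classification and for regression. We ask how much of this work the BT problem needs.
\begin{itemize}[leftmargin=*]
\item \textbf{Question 1: \textit{Which hypotheses does the bound use?}}\\
Section~\ref{sec:setting} states the theorem. Smoothness of the reward is enough, and the small value bound plays no role.
\item \textbf{Question 2: \textit{Does the truncated risk call for an empirical process argument?}}\\
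Section~\ref{sec:oracle} replaces that argument by one exponential moment of the log-likelihood ratio, with the exponent matched to the truncation level.
\item \textbf{Question 3: \textit{How much network theory is required?}}\\
Section~\ref{sec:networks} isolates two facts, each with a short direct proof.
\end{itemize}
Our contribution has two parts.
\begin{enumerate}[leftmargin=*,nosep]
\item Statistically, we derive an oracle inequality for the truncated KL risk in a few lines. It has small explicit constants and holds at every truncation level.
\item Constructively, we arrange known approximation devices so that the whole theorem is proved from first principles. Appendix~\ref{app:proofs} contains the complete argument, which uses nothing beyond calculus and Jensen's inequality.
\end{enumerate}
The theorem itself is due to \citet{sun2024}. Section~\ref{sec:related} credits the sources of our techniques.

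\section{Rethinking the Hypotheses of the Risk Bound}
\label{sec:setting}

\subsection{BT Regression on Embeddings}

A comparison is a triple $Z=(\Psi_1,\Psi_2,h)$. The embeddings $\Psi_1,\Psi_2\in[0,1]^d$ have an arbitrary joint law, and $h\in\{1,-1\}$ records which one is preferred. With $\sigma(t)=1/(1+e^{-t})$, a bounded measurable function $f:[0,1]^d\to\R$ gives the label the probability
\[
p_f(Z)=\sigma\bigl(h\,(f(\Psi_1)-f(\Psi_2))\bigr).
\]
The conditional law of $h$ is $p_r$, where $r$ is the true reward. We observe independent copies $Z_1,\dots,Z_n$ of $Z$. Put $u_f=\log(p_r/p_f)$ and
\[
K(f)=\E\,u_f(Z),\qquad K_B(f)=\E\min\{B,u_f(Z)\},\qquad \widehat K(f)=\frac1n\sum_{i=1}^n u_f(Z_i).
\]
Up to a term that does not involve $f$, $\widehat K(f)$ is the cross-entropy training loss.

\begin{definition}[Truncated KL risk and optimization error]
For an estimator $\hat f$ with values in a class $\F$, and for $B>0$,
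\[
R_B=\E\,K_B(\hat f),\qquad \Delta_n=\E\Bigl[\widehat K(\hat f)-\inf_{f\in\F}\widehat K(f)\Bigr].
\]
These are the quantities $R_B(\bm p_0,\hat{\bm p})$ and $\Delta_n(\bm p_0,\hat{\bm p})$ of \citet{bos2022} and \citet{sun2024}.
\end{definition}

\begin{assumption}[Sparse MLP]
\label{as:mlp}
The estimator takes values in $\F=\F(L,\bm m,s)$, the class of functions
\[
x\mapsto W_L\psi_{v_L}W_{L-1}\cdots W_1\psi_{v_1}W_0x,\qquad \psi_v(y)=(y-v)_+,
\]
with hidden widths $m_1,\dots,m_L$. The parameters, meaning the entries of the $W_j$ and $v_j$, lie in $[-1,1]$, and at most $s$ of them are nonzero.
\end{assumption}

\begin{assumption}[H\"older reward]
\label{as:holder}
Let $\beta,Q>0$ and $q=\lceil\beta\rceil-1$. The partial derivatives of $r$ of orders $0,\dots,q$ are bounded by $Q$ on $[0,1]^d$. Those of order $q$ are $(\beta-q)$-H\"older with constant $Q$ in the maximum norm.
\end{assumption}

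\subsection{The Truncated KL Risk Bound}

For $\alpha\in[0,1]$, set
\[
\phi_n=2^{\frac{(1+\alpha)\beta+(3+\alpha)d}{(1+\alpha)\beta+d}}\;n^{-\frac{(1+\alpha)\beta}{(1+\alpha)\beta+d}}.
\]
We use $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions.

\begin{theorem}[Truncated KL risk bound]
\label{thm:main}
There is a constant $A=A(d,\beta)$ with the following property. Let Assumptions~\ref{as:mlp} and~\ref{as:holder} hold, with
\begin{equation}
\label{eq:arch}
A\log_2 n\le L\lesssim n\phi_n,\qquad \min_{1\le i\le L}m_i\gtrsim n\phi_n,\qquad s\asymp n\phi_n\log n .
\end{equation}
Then for all $n\ge n_0$ and all $B>0$,
\begin{equation}
\label{eq:main}
R_B\le 2\Delta_n+C(B+1)\,\phi_nL\log^2n .
\end{equation}
Here $C$ and $n_0$ depend only on $d,\alpha,\beta,Q$ and the constants in \eqref{eq:arch}. In particular, for every $C''>0$ and $B\ge1$, with $C'=2C''+2C$,
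\begin{equation}
\label{eq:original}
\Delta_n\le C''B\phi_nL\log^2n\quad\Longrightarrow\quad R_B\le C'B\phi_nL\log^2n .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Implication \eqref{eq:original} is the main theorem of \citet{sun2024}, whose proof requires $B\ge2$. For a fixed $B<1$, \eqref{eq:main} gives it with $C'=2C''+C(1+1/B)$. The bound tends to zero when, for example, $B$ is fixed and $L\asymp\log n$.

\citet{sun2024} also assume a small value bound: each preference probability is at most $t$ with probability $O(t^\alpha)$. We never use this condition. It is in fact automatic, because $p_r\ge\sigma(-2Q)$. Their statement can also be read as placing the H\"older condition on the preference probability instead of the reward, and Remark~\ref{rem:reading} covers that reading.

\takeaway{For a H\"older reward, the index $\alpha$ serves only to set the size of the network.}

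\section{Rethinking the Oracle Inequality}
\label{sec:oracle}

\subsection{One Exponential Moment}

The outputs of networks in $\F(L,\bm m,s)$ are not bounded uniformly in $n$, and neither are the losses $u_f$. What does hold for every $f$ is
\begin{equation}
\label{eq:unit}
\E\,e^{-u_f(Z)}=\E\,\frac{p_f(Z)}{p_r(Z)}=1,
\end{equation}
since $p_f$ sums to one over the two labels. The function $(1-e^{-\lambda u})/\lambda$ is a smooth version of $u$ truncated at $1/\lambda$. This suggests taking $\lambda$ of order $1/B$.

\begin{lemma}[Exponential moment]
\label{lem:moment}
Let $B>0$ and $\lambda=1/(2B+2)$. Every bounded random variable $U$ with $\E e^{-U}=1$ satisfies
\[
\E\,e^{-\lambda U}\le\exp\Bigl(-\frac\lambda2\,\E\min\{B,U\}\Bigr).
\]
\end{lemma}

The proof, in Appendix~\ref{app:moment}, compares two derivatives. The left side involves the untruncated loss, which training minimizes, and the right side involves the truncated risk, which we want to bound. So the losses in the sample never have to be truncated or split into cases.

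\subsection{From the Moment to the Risk}

A \emph{$\delta$-net} of $\F$ is a finite set of bounded functions such that every $f\in\F$ is within $\delta$ of one of them in supremum norm. The net need not lie in $\F$.

\begin{proposition}[Oracle inequality]
\label{prop:oracle}
Let $r$ be bounded and let $\F$ have a $\delta$-net of size $N$. For every estimator with values in $\F$ and every $B>0$,
\[
R_B\le\inf_{f\in\F,\;t\in\R}\|f-r-t\|_\infty^2+2\Delta_n+6\delta+\frac{4(B+1)\log N}{n}.
\]
\end{proposition}

Appendix~\ref{app:oracle} gives the proof.

\takeaway{Summing one exponential moment over a net controls the truncated risk. The level $B$ multiplies only the entropy term.}

\section{Rethinking the Network Estimates}
\label{sec:networks}

Proposition~\ref{prop:oracle} asks for a small net and for one good network. The net comes from rounding the parameters.

\begin{lemma}[Rounding]
\label{lem:net}
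If $L\ge1$ and $s\ge\max\{d,2\}$, then $\F(L,\bm m,s)$ has a $(1/n)$-net of size $N$ with $\log N\le9sL\log(ns)$.
\end{lemma}

The good network averages local Taylor polynomials on a grid. We use a partition of unity that ReLU units compute exactly, and we average the coefficients before multiplying by the monomials. The number of approximate products then does not depend on the grid. Since rewards matter only up to a constant, we may aim at the nonnegative function $r+Q$.

\begin{lemma}[Approximation]
\label{lem:approx}
There is a constant $c=c(d,\beta)$ with the following property. Let $r$ satisfy Assumption~\ref{as:holder}, let $M\ge\max\{2,Q\}$ be an integer, and suppose
\[
L\ge c\log_2M,\qquad \min_{1\le i\le L}m_i\ge cM^d,\qquad s\ge c(M^d+L).
\]
Then some $f\in\F(L,\bm m,s)$ satisfies $\|f-r-Q\|_\infty\le cQM^{-\beta}$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:net} and~\ref{app:approx}. They are versions of known results, and we prove them so that no part of the theorem rests on a citation. Table~\ref{tab:compare} compares the two proofs of Theorem~\ref{thm:main}.

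\begin{table}[ht]
\centering\small
\caption{\textit{The four steps in each proof. BS is \citet{bos2022} and S is \citet{schmidthieber2020}.}}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.2\linewidth}p{0.38\linewidth}p{0.31\linewidth}}
\toprule
\textbf{Step} & \textbf{\citet{sun2024}} & \textbf{This paper}\\
\midrule
Stochastic error & BS, Theorem 3.5: empirical process argument & One scalar inequality and Jensen's inequality\\[2pt]
Uniform error to KL & BS, Theorem 3.2: $\chi^2$ bound and small-value analysis & $\sigma'\le1/4$\\[2pt]
Entropy & S, Lemma 5, transferred to interior covers of the log-softmax class & Rounding the reward network\\[2pt]
Approximation & S, Theorem 5: product networks at every grid point & Exact hat functions and $O(1)$ products\\
\bottomrule
\end{tabular}
\end{table}

\takeaway{A grid of mesh $1/M$ costs $O(M^d+L)$ parameters and leaves squared error of order $M^{-2\beta}$. Taking $M^d\asymp n\phi_n$ gives the theorem.}

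\section{Related Work}
\label{sec:related}

\subsection{Risk Bounds for Neural Reward Models and Classifiers}

The truncated KL risk, the rate $\phi_n$ and the conditions \eqref{eq:arch} come from the classification theory of \citet{bos2022}. \citet{sun2024} adapted it to a single network applied to both responses. The closest earlier simplification is that of \citet{yara2024}, who use bracketing entropy theory to bound the Hellinger risk of the exact maximum likelihood classifier. Converting Hellinger risk to truncated KL risk costs a factor of order at least $B$ in general. For an approximate minimizer this factor would also multiply $\Delta_n$, giving $B^2$ in \eqref{eq:original}. Our choice of $\lambda$ avoids this loss.

For comparison data, \citet{luo2025} bound the estimation error and regret of deep reward models through a uniform deviation bound on the likelihood. \citet{luo2026} obtain nearly optimal rates in a semiparametric ranking model, for networks with uniformly bounded outputs. Both papers treat exact maximizers under conditions on the design, so their results differ from Theorem~\ref{thm:main}.

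\subsection{Exponential Moments of Likelihood Ratios}

Summing a fractional moment of the likelihood ratio over a discretized model is a classical method, developed by \citet{barron1991} and \citet{zhang2006}. The first step in our proof of Proposition~\ref{prop:oracle} is their argument. Bounds on KL divergence by Hellinger or R\'enyi divergence appear in \citet{wong1995} and \citet{birge1998}. \citet{grunwald2020} generalize them under a ``witness'' condition on the truncated excess loss, and combine them with Zhang's bound. Lemma~\ref{lem:moment} is a variant of their comparison, and it uses the same familiar device of adding a multiple of the mean-zero term $e^{-U}-1$. What we add is a direct proof for the truncated divergence, and the observation that it can replace the oracle inequality of \citet{bos2022} in this problem.

\subsection{Approximation and Entropy of ReLU Networks}

Local Taylor expansion and squaring by iterated tent maps are taken from \citet{yarotsky2017}. Our hat functions are those of the standard simplicial grid, used for ReLU networks by \citet{yarotsky2018} and \citet{yarotsky2020}. Describing them through a common rounding threshold is the idea behind the extension of \citet{lovasz1983}. Sharing monomials between cells occurs in \citet{petersen2018}, and computing Taylor coefficients before multiplying occurs in \citet{lu2021}. Rescaling by homogeneity is standard. \citet{nagler2026} reviews this type of construction and proves sharp bounds for fully connected networks, which are finer than we need. Lemma~\ref{lem:net} follows the argument of \citet[Lemma~5]{schmidthieber2020}, including the removal of inactive units.

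\appendix

\section{Proof of the Risk Bound}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

We claim that for all real $u$,
\begin{equation}
\label{eq:scalar}
\min\{B,u\}+1-e^{-u}\le\frac2\lambda\bigl(1-e^{-\lambda u}\bigr).
\end{equation}
Both sides are continuous and vanish at $0$. For $u\ne B$ their derivatives are $\mathbf 1_{\{u<B\}}+e^{-u}$ and $2e^{-\lambda u}$. Since $2\lambda=1/(1+B)\le1$,
\begin{align*}
1+e^{-u}&\ge2e^{-u/2}\ge2e^{-\lambda u} &&\text{for }u<0,\\
1+e^{-u}&\le2-\frac{u}{1+u}\le2-2\lambda u\le2e^{-\lambda u} &&\text{for }0<u<B,\\
e^{-u}&\le2e^{-\lambda u} &&\text{for }u>B.
\end{align*}
Integrating from $0$ to $u$ proves \eqref{eq:scalar}. Now put $u=U$ and take expectations. The term $1-e^{-U}$ has mean zero, so $\E e^{-\lambda U}\le1-\frac\lambda2\E\min\{B,U\}$. The lemma follows from $1-t\le e^{-t}$. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}
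\label{app:oracle}

Let $\G$ be the net, let $\hat g\in\G$ be nearest to $\hat f$, and let $\lambda=1/(2B+2)$. For $g\in\G$ put
\[
X_g=n\lambda\bigl(\tfrac12K_B(g)-\widehat K(g)\bigr).
\]
Independence, \eqref{eq:unit} and Lemma~\ref{lem:moment} give $\E e^{X_g}\le1$. By Jensen's inequality,
\[
\E X_{\hat g}\le\log\E e^{X_{\hat g}}\le\log\sum_{g\in\G}\E e^{X_g}\le\log N .
\]
Equivalently, $\E K_B(\hat g)\le2\,\E\widehat K(\hat g)+4(B+1)(\log N)/n$. Because $\log\sigma$ is $1$-Lipschitz, $|u_{\hat f}-u_{\hat g}|\le2\delta$ everywhere. Hence
\[
R_B\le2\,\E\widehat K(\hat f)+6\delta+\frac{4(B+1)\log N}{n}.
\]
For each fixed $f\in\F$, the definition of $\Delta_n$ gives $\E\widehat K(\hat f)\le\Delta_n+\E\widehat K(f)=\Delta_n+K(f)$.

It remains to bound $K(f)$. Write $a=r(\Psi_1)-r(\Psi_2)$ and $b=f(\Psi_1)-f(\Psi_2)$. Given the embeddings, $u_f$ has mean $\Lambda(b)-\Lambda(a)$, where $\Lambda(z)=\log(1+e^z)-\sigma(a)z$. Since $\Lambda'(a)=0$ and $\Lambda''=\sigma'\le1/4$, this mean is at most $(b-a)^2/8$. For every constant $t$ we have $|b-a|\le2\|f-r-t\|_\infty$, so $2K(f)\le\|f-r-t\|_\infty^2$. \qed

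\subsection{Proof of Lemma~\ref{lem:net}}
\label{app:net}

A hidden unit whose bias and incoming weights all vanish outputs zero, and each layer has at most $s$ other units. By deleting or adding zero units, we may assume that every hidden width is $s$. There are then $P\le(L+1)s(s+1)$ parameter positions.

Round each parameter toward zero to a multiple of $\eta=1/(n(L+1)s^{L+1})$. View a bias as a weight on the constant $1$, and the output as layer $L+1$. In both networks each unit has at most $s$ nonzero incoming weights, all in $[-1,1]$. So the values in layer $\ell$ are bounded by $s^\ell$ on $[0,1]^d$. The largest discrepancy $e_\ell$ between the two networks in layer $\ell$ therefore satisfies $e_0=0$ and $e_\ell\le se_{\ell-1}+\eta s^\ell$. By induction $e_\ell\le\ell\eta s^\ell$, and in particular $e_{L+1}\le1/n$.

A rounded network is specified by $s$ pairs, each consisting of a position and one of at most $3/\eta$ values. Using $3(s+1)\le s^4$ and $(L+1)^2\le s^{2L}$, we get
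\[
N\le(3P/\eta)^s\le\bigl(ns^{3L+6}\bigr)^s\le(ns)^{9sL}.
\]
Taking logarithms proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

Constants in $O(\cdot)$ depend only on $d$ and $\beta$. Until Step 3 we allow parameters of size $O(1)$ and affine outputs. A value can cross a layer as $z=z_+-(-z)_+$, so networks can be run side by side or one after another. Networks of fixed size compute $|z|=z_++(-z)_+$, the maximum $\max\{y,z\}=y+(z-y)_+$, and the projection $(z+1)_+-(z-1)_+-1$ of $z$ onto $[-1,1]$.

\paragraph{Step 1: averaging Taylor coefficients.}
For $k\in\{0,\dots,M\}^d$ and $x\in[0,1]^d$, let $\tau_k(x)$ be the length of the interval
\[
\{t\in[0,1):\ k_i\le Mx_i+t<k_i+1\ \text{ for all }i\}.
\]
For fixed $x$ these intervals partition $[0,1)$, so $\sum_k\tau_k(x)=1$. Also $\tau_k(x)=0$ unless $\|x-k/M\|_\infty<1/M$. Reading off the endpoints of the interval gives
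\[
\frac{\tau_k(x)}M=\Bigl(\frac1M-\max_i\Bigl(\frac{k_i}M-x_i\Bigr)_+-\max_i\Bigl(x_i-\frac{k_i}M\Bigr)_+\Bigr)_+ ,
\]
which is a network of size $O(1)$.

Expand the degree-$q$ Taylor polynomial of $r+Q$ at $k/M$ as $\sum_{|\gamma|\le q}a_{k,\gamma}x^\gamma$. By Assumption~\ref{as:holder}, $|a_{k,\gamma}|\le c_0Q$ for some $c_0=c_0(d,\beta)$, and the Taylor remainder is $O(QM^{-\beta})$ wherever $\tau_k\ne0$. Averaging with the weights $\tau_k(x)$ gives
\begin{equation}
\label{eq:taylor}
r(x)+Q=c_0QM\sum_{|\gamma|\le q}b_\gamma(x)\,x^\gamma+O(QM^{-\beta}),
\qquad b_\gamma=\sum_k\frac{a_{k,\gamma}}{c_0Q}\cdot\frac{\tau_k}M .
\end{equation}
There are $O(1)$ functions $b_\gamma$, each with values in $[-1,1]$. A network of depth $O(1)$, with $O(M^d)$ units and nonzero parameters, computes all of them exactly and carries $x$ along.

\paragraph{Step 2: a bounded number of products.}
The map $T(z)=2|z|-1$ sends $[-1,1]$ to itself, and $z^2=|z|-\frac14+\frac14T(z)^2$. Iterating this identity $j$ times shows that on $[-1,1]$,
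\[
0\le z^2-S(z)\le4^{-j},\qquad\text{where }S(z)=\sum_{i=0}^{j-1}4^{-i}\bigl(|T^{\circ i}(z)|-\tfrac14\bigr).
\]
A network of width $O(1)$ and depth $O(j)$ computes $S$ by carrying the current iterate and the partial sum. For $y,z\in[-1,1]$, the projection of $S(\frac{y+z}2)-S(\frac{y-z}2)$ onto $[-1,1]$ is within $4^{-j}$ of $yz$. Starting from $b_\gamma(x)$, multiply in this way by one coordinate of $x$ at a time. All factors lie in $[-1,1]$, so the errors at most add, and we obtain $b_\gamma(x)x^\gamma$ within $q4^{-j}$.

Take $j=\lceil(\beta+1)\log_4M\rceil$ and let $g$ be the sum of these approximations over $\gamma$. By \eqref{eq:taylor}, and because $r+Q\ge0$,
\[
\|c_0QM\,g_+-r-Q\|_\infty=O(QM^{-\beta}).
\]
End the network with a hidden layer of two units, both equal to $g_+$. It now has $D=O(\log M)$ hidden layers and $O(M^d+\log M)=O(M^d)$ units and nonzero parameters. All parameters are bounded in absolute value by some $w=w(d,\beta)\ge1$.

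\paragraph{Step 3: fitting the architecture.}
Divide all weights by $w$, and the biases of layer $\ell$ by $w^\ell$. This puts every parameter in $[-1,1]$ and divides the values of layer $\ell$ by $w^\ell$. Append $L-D$ layers of two units, each unit being the sum of the two before it. The last layer holds $2^{L-D}w^{-D}g_+$, so the output weight
\[
\theta=c_0QM(2w)^D2^{-L}
\]
on one of its units produces $f=c_0QM\,g_+$. Since $Q\le M$ and $D=O(\log M)$, the condition $L\ge c\log_2M$ ensures $L\ge D$ and $\theta\le1$ once $c=c(d,\beta)$ is large enough. The widths are $O(M^d)$ and there are $O(M^d+L)$ nonzero parameters. After enlarging $c$ and padding with zero units, $f\in\F(L,\bm m,s)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $A$ be the constant $c$ of Lemma~\ref{lem:approx}. By \eqref{eq:arch} there is a constant $\kappa>0$ with $\min_im_i\ge c\kappa^dn\phi_n$. Put $M=\lfloor\kappa(n\phi_n)^{1/d}\rfloor$, so that $\min_im_i\ge cM^d$. For large $n$ we have $\max\{2,Q\}\le M\le n$, and hence $L\ge c\log_2M$. Also $M^d+L\lesssim n\phi_n=o(s)$. So Lemma~\ref{lem:approx} applies for large $n$, and gives $f\in\F$ with
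\[
\|f-r-Q\|_\infty^2\lesssim(n\phi_n)^{-2\beta/d}\le n^{-\frac{2\beta}{(1+\alpha)\beta+d}}\le\phi_n .
\]
The last step uses $\alpha\le1$. Lemma~\ref{lem:net} gives a net with $\delta=1/n\le\phi_n$ and
\[
\frac{\log N}n\le\frac{9sL\log(ns)}n\lesssim\phi_nL\log^2n .
\]
Substituting these bounds in Proposition~\ref{prop:oracle} proves \eqref{eq:main}. For $B\ge1$ we have $B+1\le2B$, which gives \eqref{eq:original}. \qed

\begin{remark}[Smoothness imposed on the probability]
\label{rem:reading}
Suppose the H\"older condition is placed on $p(x,x')=\sigma(r(x)-r(x'))$ instead of $r$. Since $p(x,x)=\frac12$, we have $|p(x,x')-\frac12|\le dQ\|x-x'\|_\infty^{\min\{\beta,1\}}$. So there is an integer $J=J(d,\beta,Q)$ such that $\|x-x'\|_\infty\le1/J$ implies $p(x,x')\in[\frac14,\frac34]$, that is, $|r(x)-r(x')|\le\log3$. Cutting the segment from $0$ to $x$ into $J$ pieces gives $|r(x)-r(0)|\le J\log3$. Thus $p(\cdot,0)$ takes values in a fixed compact subinterval of $(0,1)$, on which $\sigma^{-1}$ is smooth. It follows that $r-r(0)=\sigma^{-1}(p(\cdot,0))$ satisfies Assumption~\ref{as:holder} with a radius depending only on $d,\beta,Q$. This reward induces the same preferences as $r$, so Theorem~\ref{thm:main} applies.
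\end{remark}

\end{document}
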